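# Sharp Bounds for Local Dimension Reduction on Graphs of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract** If a graph on points of a Euclidean space has treewidth $t$, its edge lengths can be reproduced exactly in $\mathbb R^t$. We show that, in the worst case and with no bound on the number of points, allowing errors does not help. For every $\varepsilon<1/2$, preserving the edge lengths up to $1\pm\varepsilon$ still requires dimension $t$. Every fixed distortion, however large, requires dimension at least $t-1$. In contrast, for graphs of pathwidth $t$ three dimensions suffice, with a distortion depending only on $t$, even if the lengths come from an arbitrary metric. As an application we determine, exactly for distortion below 3 and to within one otherwise, the dimension needed to embed online a changing set of at most $m$ points when images cannot be moved.

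**Keywords** Johnson–Lindenstrauss lemma · Dimension reduction · Treewidth · Pathwidth · Online embeddings

## 1 Introduction

Let $G=(V,E)$ be a finite graph whose vertices carry points $x_v$ of a Euclidean space. Following Schechtman and Shraibman [17], write $k_\varepsilon(G,x)$ for the least $k$ for which there are $y_v\in\mathbb R^k$ with
$$(1-\varepsilon)\|x_u-x_v\|\le\|y_u-y_v\|\le(1+\varepsilon)\|x_u-x_v\|\qquad(uv\in E).$$
We study how this dimension depends on the structure of $G$.

The Johnson–Lindenstrauss lemma [8] gives $k_\varepsilon=O(\varepsilon^{-2}\log n)$, where $n=|V|$. The hope behind local dimension reduction [1, 17] is that $n$ can be replaced by some measure of the sparsity of $G$. Schechtman and Shraibman showed that the number of nearest neighbors is not such a measure. Jain and Tu [7] showed the same for the maximum degree.

Treewidth does give a bound independent of $n$. A graph of treewidth $t$ satisfies $k_0(G,x)\le t$; see Belk and Connelly [3] and [7, Theorem 2.3]. For the complete graph this is the trivial bound $n-1$, so one would expect a Johnson–Lindenstrauss lemma for graphs to reduce it to $O(\varepsilon^{-2}\log t)$. That bound holds for equidistant points, by the coloring argument in [17, Sect. 5]. It also matches the only earlier lower bound in terms of $t$ that we know of, which comes from applying the theorem of Larsen and Nelson [11] to a clique on $t+1$ vertices.

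Our main result, Theorem 1, shows that not even one dimension can be saved:
$$\max\{k_\varepsilon(G,x):\ \operatorname{tw}(G)\le t\}=t\qquad\text{for all }t\ge1\text{ and }0\le\varepsilon<1/2.$$
Moreover, dimension $t-1$ is needed for every fixed distortion, even one that depends on $t$. At $t=2$, both the constant $1/2$ and the loss of one dimension are best possible. The examples are very large, with a tower of height $O(t)$ as our bound on the number of vertices. For fixed $\varepsilon<1/2$ they give the lower bound $\min\{t,\Omega(\log^* n)\}$.

Pathwidth behaves quite differently. By Theorem 5, the edge lengths of a graph of pathwidth $t$ can be preserved in $\mathbb R^3$ with a distortion depending only on $t$. The lengths need not be Euclidean.

Together the two theorems describe what happens when points are inserted and deleted, at most $m$ are present at any time, and an image cannot be changed once chosen. If the updates are known in advance, three dimensions suffice for a distortion depending only on $m$. If they are not, and their number is unrestricted, then every fixed distortion requires $m-2$ dimensions, and distortion below 3 requires the trivial $m-1$. See Theorem 9.

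The lower bound uses two older ideas. One is the recursive construction of Laakso [9], Lang and Plaut [10], and Newman and Rabinovich [14], in which the stretch of some edge is forced to grow at each generation. The other, from the work of Fitzpatrick [5] and Preiss [16] on differentiability, is that a Lipschitz function is rigid near a segment on which it almost attains its Lipschitz constant. We combine them in a cone construction that raises the required dimension by one and the treewidth by only one. The upper bound uses the shortest path decompositions of Abraham, Filtser, Gupta and Neiman [2] and a spiral as in Nash [13].

## 2 Graphs of Bounded Treewidth

A *framework* in $\mathbb R^d$ is a finite graph together with points $x_v\in\mathbb R^d$ such that $x_u\ne x_v$ for every edge $uv$. The *stretch* of the edge $uv$ under a map $y:V\to\mathbb R^k$ is $\|y_u-y_v\|/\|x_u-x_v\|$. We call $y$ a *$D$-realization* if, for some $s>0$, all stretches lie in $[s,Ds]$. Thus $k_\varepsilon(G,x)\le k$ means that there is a $\frac{1+\varepsilon}{1-\varepsilon}$-realization in $\mathbb R^k$, and $\varepsilon<1/2$ corresponds to $D<3$. We put $\mathbb R^0=\{0\}$.

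A *tree decomposition* assigns a set of vertices, called a bag, to each node of a tree. Every edge must lie in a bag, and the bags containing any given vertex must form a nonempty subtree. A graph has *treewidth* at most $t$ if it has such a decomposition with bags of size at most $t+1$. It has *pathwidth* at most $t$ if the tree can also be taken to be a path.

**Theorem 1** *Let $t\ge2$ and $D\ge1$.*

1. *Every framework of treewidth at most $t$ has a $1$-realization in $\mathbb R^t$.*
2. *If $D<3$, some framework in $\mathbb R^t$ of treewidth at most $t$ has no $D$-realization in $\mathbb R^{t-1}$.*
3. *For every $D$, some framework in $\mathbb R^{t-1}$ of treewidth at most $t$ has no $D$-realization in $\mathbb R^{t-2}$.*

*In parts 2 and 3 the points can be taken distinct, and their number $n$ satisfies $\log^*n\le4t+C(D)$.*

Part 1 is the known bound quoted above. Parts 2 and 3 are proved by induction on $t$, and the main step is the next lemma.

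The idea is to lift the vertices of a framework $F$ to different heights and join them to a single apex far above. Suppose that the edge from the lowest vertex to the apex has almost the largest stretch. Then one coordinate of the realization must follow the height, and the remaining coordinates must realize $F$. The apex controls that coordinate from one side only. The edges of $F$, which have become almost vertical, control it from the other side. This is why one apex is enough.

**Lemma 2** *Let $k\ge1$, $D\ge1$ and $0<\gamma\le1$. Let $F$ be a connected framework in $\mathbb R^d$, with $N\ge2$ vertices and edge lengths in $[1/\Phi,1]$, that has no $(1+\gamma)D$-realization in $\mathbb R^{k-1}$. Put*
$$M=(15D\Phi/\gamma)^2,\qquad H=2N^2M^{N+1},\qquad \delta=\frac1{2HM^{N+1}}.$$
*Then there is a connected framework $\Gamma$ in $\mathbb R^{d+1}$, with a distinguished edge of length $H$, such that:*

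- *$\operatorname{tw}(\Gamma)\le\max\{\operatorname{tw}(F),2\}+1$;*
- *$\Gamma$ has at most $2N^2$ edges, with lengths in $[1/\Phi,2H]$;*
- *in every $D$-realization of $\Gamma$ in $\mathbb R^k$, the stretch of the distinguished edge is less than $1-\delta$ times the largest stretch.*

*Proof* Number the vertices of $F$ by $1,\dots,N$ so that every vertex but the first has an earlier neighbor. Set
$$g_i=M^{N+1-i}\quad(0\le i<N),\qquad h_1=0,\qquad h_{i+1}=h_i+g_i\quad(1\le i<N).$$
For $i<j$ we have $g_{j-1}\le h_j-h_i\le2g_i$. In particular $h_N\le H/2$.

The vertices of $\Gamma$ are the points
$$a_i=(x_i,h_i)\quad(1\le i\le N),\qquad p_{ij}=(x_i,h_j)\quad(ij\in E(F),\ i<j),\qquad b=(x_1,H).$$
For every edge $ij$ of $F$ with $i<j$, include the three edges of the triangle $a_ia_jp_{ij}$. Join $b$ to all other vertices. The distinguished edge is $a_1b$.

To a tree decomposition of $F$, attach a leaf $\{a_i,a_j,p_{ij}\}$ for each edge, and then add $b$ to every bag. This proves the first assertion. The second is immediate.

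Let $y$ be a $D$-realization of $\Gamma$ in $\mathbb R^k$, scaled so that its largest stretch is 1. All stretches then lie in $[1/D,1]$. Assume that $y_{a_1}=0$, and suppose for a contradiction that $\|y_b\|\ge(1-\delta)H$. Put $w=y_b/\|y_b\|$ and write
$$y_q=\varphi(q)w+z_q,\qquad z_q\perp w.$$
Let $h(q)$ be the last coordinate of the vertex $q$, and put $e(q)=h(q)-\varphi(q)$.

Suppose an edge from $q$ to $q'$ rises by $g>0$ and has horizontal length at most $\lambda$. Its length is at most $g+\lambda^2/(2g)$ and its stretch is at most 1. Hence
$$e(q')\ge e(q)-\frac{\lambda^2}{2g}.\tag{1}$$
We have $e(b)\le\delta H=1/(2g_0)$. Every edge to $b$ rises by at least $H/2$ and has horizontal length at most $N$. So (1) gives
$$e(q)\le\frac1{2g_0}+\frac{N^2}H=\frac1{g_0}\qquad\text{for all }q.\tag{2}$$
In the other direction, we claim that
$$e(a_j)\ge-\frac1{g_{j-1}}\qquad(1\le j\le N).\tag{3}$$
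Indeed, $e(a_1)=0$. If $i$ is an earlier neighbor of $j$, then (1) and induction give $e(a_j)\ge-1/g_{i-1}-1/(2g_{j-1})\ge-1/g_{j-1}$.

Fix an edge $ij$ of $F$ with $i<j$, and write $p=p_{ij}$. The edge $a_ip$ is vertical, of length $\Delta\le2g_i$. By (1), (2) and (3), the number $\beta=e(p)-e(a_i)$ lies in $[0,2/g_{i-1}]$. Since $\varphi(p)-\varphi(a_i)=\Delta-\beta$,
$$\|z_p-z_{a_i}\|^2\le\Delta^2-(\Delta-\beta)^2\le2\Delta\beta\le\frac{8g_i}{g_{i-1}}=\frac8M.\tag{4}$$
The vertices $p$ and $a_j$ have the same height, and both $|e(p)|$ and $|e(a_j)|$ are at most $1/g_{N-1}=M^{-2}$. Thus $|\varphi(p)-\varphi(a_j)|\le2M^{-2}$. Together with (4), this gives
$$\Big|\,\|z_{a_i}-z_{a_j}\|-\|y_p-y_{a_j}\|\,\Big|\le\frac5{\sqrt M}\le\frac\gamma{3D}\|x_i-x_j\|.$$
But $pa_j$ is an edge of $\Gamma$ of length $\|x_i-x_j\|$. Therefore the map $i\mapsto z_{a_i}$ stretches every edge of $F$ by a factor between $(1-\gamma/3)/D$ and $1+\gamma/3$. It is a $(1+\gamma)D$-realization of $F$ in $w^\perp\cong\mathbb R^{k-1}$, a contradiction. □

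**Proposition 3** *Under the assumptions of Lemma 2, there is a connected framework $G$ in $\mathbb R^{d+1}$, of treewidth at most $\max\{\operatorname{tw}(F),2\}+1$, with no $D$-realization in $\mathbb R^k$.*

*If $Q\ge\max\{N,\Phi,D,1/\gamma\}$ and $Q$ exceeds an absolute constant, then the number of vertices of $G$ and the ratio of its longest to its shortest edge are at most $\exp(\exp(Q^2))$.*

*Proof* Let $G_0$ be a single edge. Obtain $G_{j+1}$ from $G_j$ by attaching to every edge a similar copy of $\Gamma$, identifying that edge with the distinguished edge of the copy. All other vertices of the copies are new. Gluing two graphs along an edge does not raise the treewidth above the larger of their treewidths, so $\operatorname{tw}(G_j)\le\operatorname{tw}(\Gamma)$.

Take $G=G_R$ with $R=\lceil\delta^{-1}\ln D\rceil+1$. Suppose $G$ has a $D$-realization in $\mathbb R^k$, and let $s_j$ be the largest stretch of an edge of $G_j$. Applying Lemma 2 to the copy attached to that edge gives $s_j<(1-\delta)s_{j+1}$. Hence $s_R/s_0>e^{\delta R}>D$, which is impossible.

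The graph $G$ has at most $(2N^2)^R$ edges, and the ratio of any two edge lengths is at most $(2H\Phi)^R$. For large $Q$ we have $M\le Q^7$, $H\le Q^{8Q}$ and $R\le Q^{17Q}$. The size bounds follow. □

The induction for part 2 starts from the following example.

**Lemma 4** *For $1<D<3$ there is a connected framework in $\mathbb R^2$ of treewidth 2 with no $D$-realization in $\mathbb R$.*

*Proof* Choose $1<q<2/(D-1)$ and $J$ with $q^J>D$. Take an edge $ab$ of length 1. For $1\le j\le J$, add a vertex $c_j$ joined to both $a$ and $b$ by edges of length $\beta_j=q^j/2$.

Suppose a map $y$ to the line has all stretches in $[1,D]$, and let $\sigma=|y_a-y_b|$. For the least $j$ with $\beta_j>\sigma/2$ we have $\beta_j\le q\sigma/2<\sigma/(D-1)$. The point $y_{c_j}$ cannot lie between $y_a$ and $y_b$, because $2\beta_j>\sigma$. So its distance from one of them is at least $\sigma+\beta_j>D\beta_j$, a contradiction. □

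*Proof of Theorem 1* For part 1, root a tree decomposition and treat the bags from the root down. Each bag is congruent to a subset of $\mathbb R^t$. Those of its vertices that are already placed belong to the parent bag, so their mutual distances are correct. An isometry of $\mathbb R^t$ therefore moves the congruent copy into agreement with them.

For part 2, put $D_0=(D+3)/2$ and start with the framework of Lemma 4, which has no $D_0$-realization in $\mathbb R^1$. For part 3, put $D_0=2D$ and start with a single edge in $\mathbb R^1$, which has no realization in $\mathbb R^0$.

In both cases define $\gamma$ by $(1+\gamma)^t=D_0/D$. Apply Proposition 3, after rescaling, $t-2$ times. Each application adds one to the treewidth bound, to the ambient dimension and to the excluded dimension, and divides the excluded distortion by $1+\gamma$. The final framework has treewidth at most $t$ and has no $(1+\gamma)^2D$-realization in the stated dimension. A sufficiently small perturbation makes its points distinct and still excludes $D$-realizations.

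The initial value of $Q$ can be taken to be $O_D(t)$, and each application increases $\log^*Q$ by at most 3. This gives the bound on $n$. □

*Remarks*

1. Every framework of treewidth 2 has a 3-realization in $\mathbb R$, so parts 2 and 3 are both sharp at $t=2$. To see this, complete the graph to one built by repeatedly joining a new vertex to both ends of an edge. Let the old edge have length $\alpha$ and the new edges lengths $\beta\ge\lambda$. As $\beta'$ ranges over $[\beta,3\beta]$ and $\lambda'$ over $[\lambda,3\lambda]$, the numbers $\beta'\pm\lambda'$ cover $[\beta-3\lambda,3\beta+3\lambda]$. By the triangle inequality this interval contains $[\alpha,3\alpha]$. Hence the new vertex can always be placed.
2. In part 3 the target may carry any norm, since $D$ is arbitrary and every $k$-dimensional norm is within a factor $\sqrt k$ of a Euclidean one.

We leave two problems open.

1. For $t\ge3$, does dimension $t-1$ suffice for some distortion depending only on $t$?
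2. How large must the examples be? For fixed $D>1$, the Johnson–Lindenstrauss lemma shows that they need exponentially many vertices in $t$, whereas our construction gives a tower.

## 3 Graphs of Bounded Pathwidth

The graphs of Sect. 2 have tree decompositions that branch at every level. We now show that without branching the obstruction to large distortion disappears.

A *metric graph* is a finite graph with positive edge lengths $\ell_{uv}$ in which every edge is a shortest path between its ends. This holds whenever the lengths are distances in a metric space. Lipschitz constants refer to the path metric $d$, so they can be checked on edges.

**Theorem 5** *For every $t$ there is $D(t)$ such that every metric graph of pathwidth at most $t$ has a map $y:V\to\mathbb R^3$ with*
$$\ell_{uv}\le\|y_u-y_v\|\le D(t)\,\ell_{uv}\qquad(uv\in E).$$

Complete graphs show that $D(t)$ must grow with $t$. We make no attempt to optimize it. Jain and Tu [7, Question 2.5] ask for a statement of this kind with treewidth in place of pathwidth and Hilbert space as the target. That statement fails at treewidth 3, by the argument of [14] for diamond graphs with their diagonals added.

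We shall place shortest paths one after another, as curves in general position. Call $T\subset\mathbb R^3$ *$(K,\rho)$-thin* if, for each $0<\theta\le1$, it can be covered by at most $K/\theta$ balls of radius $\theta\rho$. We use three simple facts:

- A $K$-Lipschitz image of an interval of length at most $\lambda\rho$ is $(\lambda K+1,\rho)$-thin.
- Under unions, the constants $K$ add.
- A $(K,\rho)$-thin set is $(2K,\rho')$-thin whenever $\rho'\ge\rho/2$, and $(K,\rho')$-thin whenever $\rho'\ge\rho$.

**Lemma 6** *Let $K\ge1$ and $0<\alpha\le1$, and put $\theta=\alpha^3/(30K^2)$. If $S$ and $T$ are $(K,\rho)$-thin, there is $\xi$ with $\|\xi\|\le\alpha\rho$ and $\operatorname{dist}(S+\xi,T)\ge\theta\rho$.*

*Proof* The vectors that violate the last inequality are covered by $K^2/\theta^2$ balls of radius $3\theta\rho$. Their total volume is less than that of a ball of radius $\alpha\rho$. □

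The next lemma places one curve. Here $f$ is its approximate position, $r$ is the local scale, and $T(s)$ is a set to be avoided.

**Lemma 7** *For $K\ge1$ and $0<\varepsilon\le1$ there is $c\in(0,1)$ with the following property. Let $f:\mathbb R\to\mathbb R^3$ and $r:\mathbb R\to(0,\infty)$ be $K$-Lipschitz. Let sets $T(s)\subset\mathbb R^3$ be such that $\bigcup_{s\in I}T(s)$ is $(K,\max_Ir)$-thin for every compact interval $I$ of length at most $\min_Ir/(4K)$.*

*Then for every compact interval $J$ there is a $13K$-Lipschitz map $g:\mathbb R\to\mathbb R^3$ such that, for $s,s'\in J$,*
$$\|g(s)-f(s)\|\le\varepsilon r(s),\qquad\operatorname{dist}(g(s),T(s))\ge c\,r(s),$$
$$\|g(s)-g(s')\|\ge c|s-s'|\quad\text{if }|s-s'|\le4\min\{r(s),r(s')\}.$$

*Proof* Put $\eta=\varepsilon/(20K)$ and $\tau(s)=\eta^{-1}\int_0^sdu/r(u)$. Then $\tau$ is an increasing bijection of $\mathbb R$, and $|\ln r(s)-\ln r(s')|\le K\eta|\tau(s)-\tau(s')|$. So $r$ varies by a factor less than 2 on any interval on which $\tau$ increases by at most 2.

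We first separate nearby points with a spiral. Let
$$g_0(s)=f(s)+\tfrac\varepsilon2r(s)\big(\cos\tau(s),\sin\tau(s),0\big).$$
Almost everywhere, $g_0'$ is within $2K$ of $10K(-\sin\tau,\cos\tau,0)$. Hence $g_0$ is $12K$-Lipschitz. Since $\cos1>1/2$, also
$$\|g_0(s)-g_0(s')\|\ge3K|s-s'|\qquad\text{if }|\tau(s)-\tau(s')|\le1.\tag{5}$$

We now perturb $g_0$ in three rounds. In round $i\in\{1,2,3\}$, the *gaps* are the intervals on which $\tau\in(j+\frac{i-1}3,j+\frac i3)$, for $j\in\mathbb Z$. The *plateaus* are the closed intervals between them. A point lies in a gap in at most one round. So for any two points there is a round in which both lie in plateaus.

For a plateau $I$, put $r_I=\max_Ir$. Its length is at most $\min_Ir/(4K)$. Define
$$\alpha_1=\frac\eta{36},\qquad\theta_i=\frac{\alpha_i^3}{30(120K)^2},\qquad\alpha_{i+1}=\frac{\theta_i}{100K}.$$
We take $g_i=g_{i-1}+\psi_i$, where $\psi_i$ is continuous, is affine on the gaps, and equals a vector $\xi_I$ of norm at most $\alpha_ir_I$ on each plateau $I$. Whatever these vectors are, $\|\psi_i(s)\|\le2\alpha_ir(s)$, and $\psi_i$ has Lipschitz constant at most $12\alpha_i/\eta\le1/3$. Thus all the maps are $13K$-Lipschitz, they stay within $\varepsilon r$ of $f$, and they satisfy (5) with $2K$ in place of $3K$.

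Begin round $i$ with all $\xi_I=0$, and treat the plateaus meeting $J$ from left to right. When we reach $I$, let $T$ be the union of the sets $T(s)$, $s\in I$, and the current image of the $4r_I$-neighborhood of $I$. Both $T$ and $g_{i-1}(I)$ are $(120K,r_I)$-thin. Use Lemma 6 to choose $\xi_I$ with
$$\operatorname{dist}(g_{i-1}(I)+\xi_I,T)\ge\theta_ir_I.$$
Later choices in this round do not change the map on $I$ or on earlier plateaus.

Let $s\in J$ lie in a plateau of round $i$. After that round, $g_i(s)$ is at distance at least $\theta_ir(s)$ from $T(s)$. It is also that far from $g_i(s')$ whenever $s'$ lies in an earlier plateau and $|s-s'|\le4r(s)$. For such $s'$ we have $r(s')\le5Kr(s)$. The later rounds therefore reduce these distances by at most $24K\alpha_{i+1}r(s)\le\theta_ir(s)/2$. Pairs in a common plateau are covered by (5). So $g=g_3$ and $c=\theta_3/8$ have the required properties. □

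We prove Theorem 5 in a stronger form that is suited to induction.

**Proposition 8** *For every integer $m\ge0$, every $K\ge1$ and every $0<\varepsilon\le1$ there is $L=L(m,K,\varepsilon)\ge1$ with the following property. Let $G$ be a metric graph having a path decomposition with bags of size at most $m$. Let $f:V\to\mathbb R^3$ and $r:V\to(0,\infty)$ be $K$-Lipschitz. Let sets $T_v\subset\mathbb R^3$ satisfy*
$$\bigcup\{T_u:\ d(u,v)\le r_v/(2K)\}\ \text{ is }(K,r_v)\text{-thin for every }v.\tag{6}$$
*Then there is an $L$-Lipschitz map $y:V\to\mathbb R^3$ such that:*

- *$\|y_v-f_v\|\le\varepsilon r_v$ and $\operatorname{dist}(y_v,T_v)\ge r_v/L$ for all $v$;*
- *$\|y_u-y_v\|\ge\ell_{uv}/L$ for every edge with $\ell_{uv}\le\min\{r_u,r_v\}$.*

*Proof* We use induction on $m$, the case $m=0$ being vacuous. Call the edges in the last assertion *short*. All constants below depend only on $m$, $K$ and $\varepsilon$.

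We may assume that $G$ is connected and that no bag is empty. Let $P$ be a shortest path from a vertex of the first bag to a vertex of the last. It meets every bag, so the induction hypothesis applies to the metric graph $G'=G-P$. Distances in $G'$ are at least those in $G$, and $d$ will always mean distance in $G$. Put $\delta_v=d(v,P)$.

*Step 1: placing $P$.* Identify the vertices of $P$ isometrically with points of an interval $J$. Extend $f$ and $r$ from $P$ to $\mathbb R$, affinely between consecutive vertices and by constants beyond the ends. For a vertex $p\in P$ put
$$T(p)=\bigcup\{T_u:\ d(u,p)\le r_p/(4K)\},$$
and let $T(s)$ be empty for all other $s$. The thinness assumption of Lemma 7 follows from (6), applied at the vertex of $I$ with the largest value of $r$. That lemma, with $\varepsilon/4$ in place of $\varepsilon$, gives a map $g$ and a constant $c$.

Extend each coordinate of $g-f$ from $P$ to $V$ without increasing its Lipschitz constant. Truncate it at each $v$ to $[-\varepsilon r_v/4,\varepsilon r_v/4]$, and add $f$. This gives a map $y^0$ that equals $g$ on $P$, satisfies $\|y^0_v-f_v\|\le\varepsilon r_v/2$, and is $K_0$-Lipschitz for some constant $K_0$.

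Put $M=8(K+K_0)/c$. We claim that
$$\operatorname{dist}(y^0_v,T_v)\ge cr_v/4\qquad\text{if }\delta_v\le r_v/M,\tag{7}$$
$$\|y^0_u-y^0_v\|\ge c\ell_{uv}/4\qquad\text{if }uv\text{ is short and }\delta_u,\delta_v\le\ell_{uv}/M.\tag{8}$$
For (7), let $p\in P$ be nearest to $v$. Then $r_p\ge r_v/2$ and $T_v\subset T(p)$. So the distance is at least $cr_v/2-K_0r_v/M$.

For (8), let $p,q\in P$ be nearest to $u,v$, and write $\ell=\ell_{uv}$. Then $\ell/2\le d(p,q)\le2\ell$ and $r_p,r_q\ge\ell/2$. So the distance is at least $c\ell/2-2K_0\ell/M$.

*Step 2: moving the other vertices away from $P$.* For $v\notin P$ put $\rho_v=\min\{r_v,M\delta_v\}$, an $M$-Lipschitz function. Let $T'_v$ consist of the points $y^0_p$ with $p\in P$ and $d(p,v)\le2\rho_v$, together with $T_v$ if $\rho_v=r_v$.

We verify (6) for these data, with $M$ in place of $K$. Fix $v$ and consider the vertices $u\notin P$ with $d(u,v)\le\rho_v/(2M)$. They satisfy $\rho_v/2\le\rho_u\le3\rho_v/2$. The vertices $p$ that contribute to their sets $T'_u$ are within $4\rho_v$ of $v$. Since $P$ is a shortest path, these lie in a segment of length $8\rho_v$, and their images form an $(8K_0+1,\rho_v)$-thin set.

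Suppose that one of the vertices under consideration, say $u_0$, has $\rho_{u_0}=r_{u_0}$. Then all of them are within $\rho_v/M\le r_{u_0}/(2K)$ of $u_0$. By (6), the union of their sets $T_u$ is $(2K,\rho_v)$-thin. As $8K_0+1+2K\le M$, the verification is complete.

Apply the induction hypothesis to $G'$ with the data $y^0,\rho,T'$ and the tolerance $\min\{\varepsilon/4,c/16\}$. Call the resulting map $y^1$ and its constant $L_1$, and set $y^1=y^0$ on $P$. Each vertex has moved by at most $M\delta_v$. So $y^1$ is Lipschitz on all of $G$, with constant $K_1=\max\{L_1,K_0+M\}$.

Put $c_1=\min\{c/8,1/(2L_1)\}$ and $M'=M+2L_1K_1$. Then
$$\operatorname{dist}(y^1_v,T_v)\ge c_1r_v\qquad\text{for all }v,\tag{9}$$
$$\|y^1_u-y^1_v\|\ge c_1\ell_{uv}\qquad\text{if }uv\text{ is short and }\delta_u\le\ell_{uv}/M'.\tag{10}$$
If $\delta_v\le r_v/M$, then (9) follows from (7). Otherwise $\rho_v=r_v$, and it follows from $T_v\subset T'_v$.

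For (10), write $\ell=\ell_{uv}$. If $\delta_v\le\ell/M$, each end has moved by at most $c\ell/16$, and we use (8). Otherwise $\rho_v\ge\ell$. The vertex $p\in P$ nearest to $u$ then has $y^1_p\in T'_v$, and so
$$\|y^1_v-y^1_u\|\ge\ell/L_1-K_1\ell/M'\ge\ell/(2L_1).$$

*Step 3: the remaining edges.* Apply the induction hypothesis to $G'$ once more. Use the map $y^1$, the scale $\rho'_v=\min\{r_v,M'\delta_v\}$, empty sets to avoid, the constant $M'$, and the tolerance $\min\{\varepsilon/4,c_1/(8M')\}$. Call the result $y$, and set $y=y^1$ on $P$. As in Step 2, the Lipschitz constant of $y$ on $G$ is bounded by a constant.

The three steps together move $v$ by at most $\varepsilon r_v$. Inequality (9) survives with $c_1/2$ in place of $c_1$. So does (10), because the ends of such an edge are within $2\ell$ of $P$ and hence move by at most $c_1\ell/4$ each. Every other short edge lies in $G'$ and has $\ell_{uv}\le\min\{\rho'_u,\rho'_v\}$, so it is covered by this last application. □

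*Proof of Theorem 5* Apply Proposition 8 with $m=t+1$, $K=\varepsilon=1$, $f=0$, empty sets $T_v$, and $r$ equal to the largest edge length. Multiplying the resulting map by $L$ gives the theorem with $D(t)=L^2$. □

## 4 Applications

### 4.1 Embedding a Changing Set of Points

An *update sequence of width $m$* is a finite sequence of insertions and deletions of points of a Euclidean space, with at most $m$ points present at any time. An *embedding of distortion $D$* gives each point an image in $\mathbb R^k$ when it is inserted. The image stays fixed until the point is deleted. Every two points that are present together must have stretch in $[1,D]$. An *online* rule chooses each image without knowing the later updates, and may use the whole past.

Online embeddings without deletions are studied in [6, 15]. Coester and Huang [4] allow deletions, for embeddings into trees. A random linear map is an online rule, and it handles any fixed sequence of $n$ insertions with high probability in dimension $O_D(\log n)$, for $D>1$. It is natural to ask whether $n$ can be replaced by $m$ here.

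**Theorem 9** *Let $m\ge3$, and consider update sequences of width $m$ and unrestricted length.*

1. *There is an online rule with distortion 1 in $\mathbb R^{m-1}$.*
2. *Suppose that $k\le m-2$ and $D<3$, or that $k\le m-3$ and $D$ is arbitrary. For every online rule into $\mathbb R^k$, even a randomized one, there is a fixed sequence on which it fails to achieve distortion $D$ with probability at least $0.99$.*
3. *Every sequence that is known in advance has an embedding in $\mathbb R^3$ with distortion depending only on $m$.*

*Proof* Part 1 is proved like part 1 of Theorem 1. For part 3, take one vertex for each insertion, and join two vertices if their points are present together. This graph has pathwidth at most $m-1$, so Theorem 5 applies.

For part 2, take the framework of Theorem 1 with $t=m-1$. Fix a rooted tree decomposition with $B$ nodes and bags of size at most $m$. For each node $z$, let $\sigma_z$ be the sequence that passes through the bags on the path from the root to $z$. At each step it first deletes the vertices that leave and then inserts those that enter, in a fixed order.

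A vertex is inserted at the highest node containing it, and the updates before its insertion are the same in every $\sigma_z$ in which it occurs. A deterministic rule therefore gives each vertex a single image. If the rule succeeded on every $\sigma_z$, these images would form a $D$-realization. So it fails on some $\sigma_z$. The same holds after any history that ends with no points present.

Now choose $z$ uniformly at random, run $\sigma_z$, and delete all points. Repeat this independently $5B$ times. For every outcome of the rule's random choices, the probability that all repetitions succeed is at most $(1-1/B)^{5B}<0.01$. Averaging gives a fixed sequence as required. □

### 4.2 Bounded Degree and Excluded Minors

The apex in Lemma 2 has large degree, but this is not essential.

**Claim 10** *Parts 2 and 3 of Theorem 1 hold for frameworks of maximum degree 3, with the treewidth bound $t$ replaced by $t+1$.*

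*Proof* Take the example $G$ for a slightly larger distortion $D'$. Markov and Shi [12] proved that every graph $G$ can be obtained by contracting edges of a graph of maximum degree at most 3 and treewidth at most $\operatorname{tw}(G)+1$. Place the vertices that are contracted to $v$ at distinct points within $\eta$ of $x_v$.

Consider a $D$-realization of the new framework with largest stretch 1. It maps these vertices to a set of diameter $O(\eta)$, where the constant depends only on the graph. For small $\eta$, choosing one image from each such set gives a $D'$-realization of $G$, a contradiction. □

Finally, a graph of treewidth at most $h-2$ has no $K_h$ minor. By Theorem 1, for $h\ge4$, any dimension bound for $K_h$-minor-free graphs that does not depend on the number of vertices must be at least $h-2$ when $\varepsilon<1/2$, and at least $h-3$ for every fixed distortion. We do not know whether such a bound exists, even for planar graphs.

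## References

1. Abraham, I., Bartal, Y., Neiman, O.: Local embeddings of metric spaces. In: STOC, pp. 631–640 (2007)
2. Abraham, I., Filtser, A., Gupta, A., Neiman, O.: Metric embedding via shortest path decompositions. SIAM J. Comput. **51**, 290–314 (2022)
3. Belk, M., Connelly, R.: Realizability of graphs. Discrete Comput. Geom. **37**, 125–137 (2007)
4. Coester, C., Huang, Y.: Online monotone metric embeddings. arXiv:2604.27059 (2026)
5. Fitzpatrick, S.: Differentiation of real-valued functions and continuity of metric projections. Proc. Am. Math. Soc. **91**, 544–548 (1984)
6. Indyk, P., Magen, A., Sidiropoulos, A., Zouzias, A.: Online embeddings. In: APPROX-RANDOM, pp. 246–259 (2010)
7. Jain, V., Tu, D.: On graphically local versions of metric embeddings. arXiv:2608.15779 (2026)
8. Johnson, W.B., Lindenstrauss, J.: Extensions of Lipschitz mappings into a Hilbert space. Contemp. Math. **26**, 189–206 (1984)
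9. Laakso, T.J.: Plane with $A_\infty$-weighted metric not bilipschitz embeddable to $\mathbb R^n$. Bull. Lond. Math. Soc. **34**, 667–676 (2002)
10. Lang, U., Plaut, C.: Bilipschitz embeddings of metric spaces into space forms. Geom. Dedicata **87**, 285–307 (2001)
11. Larsen, K.G., Nelson, J.: Optimality of the Johnson–Lindenstrauss lemma. In: FOCS, pp. 633–638 (2017)
12. Markov, I.L., Shi, Y.: Constant-degree graph expansions that preserve treewidth. Algorithmica **59**, 461–470 (2011)
13. Nash, J.: $C^1$ isometric imbeddings. Ann. Math. **60**, 383–396 (1954)
14. Newman, I., Rabinovich, Y.: A lower bound on the distortion of embedding planar metrics into Euclidean space. Discrete Comput. Geom. **29**, 77–81 (2003)
15. Newman, I., Rabinovich, Y.: Online embedding of metrics. arXiv:2303.15945 (2023)
16. Preiss, D.: Differentiability of Lipschitz functions on Banach spaces. J. Funct. Anal. **91**, 312–345 (1990)
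17. Schechtman, G., Shraibman, A.: Lower bounds for local versions of dimension reductions. Discrete Comput. Geom. **41**, 273–283 (2009)
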